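# The Three Label Scales of Sparse Fisher's Discriminant Analysis with Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are often used to make up for a shortage of labels in high-dimensional discriminant analysis, but sharp results on their value are largely confined to Gaussian classes. This article treats two equally likely classes with arbitrary unknown log-concave distributions in $\mathbb R^d$. We assume that Fisher's direction has at most $s$ nonzero coefficients, and that the between-class share of the variance along it is at least a fixed $r\in(0,1)$. When the unlabeled sample is large compared with $s\log(ed/s)$, we prove that the minimax misclassification error is asymptotically a staircase in the number of labels. It can drop only at the three scales $1$, $\log d$ and $s\log(ed/s)$. The scale at which learning begins is decided by two sharp thresholds. To beat random guessing by a sufficiently small fixed amount, the number of labels needed is of order $s\log(ed/s)$ if $r\le 2/\pi$, of order $\log d$ if $2/\pi<r\le 3/4$, and bounded if $r>3/4$. No further condition is placed on the covariance matrices, and no low-density gap between the classes is assumed. The results concern sample sizes, not running time. The $\log d$ upper bound uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

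## 1 Introduction

In binary classification, a label $Y\in\{+1,-1\}$ is to be predicted from covariates $X\in\mathbb R^d$. Fisher's Linear Discriminant Analysis (LDA) [1] projects $X$ on the direction in which the between-class variance forms the largest share of the total variance. We call this largest share the *correlation ratio* and denote it by $\rho^2$. When $d$ is large, the direction is commonly assumed to have at most $s$ nonzero coefficients [2, 3]. The natural sample size for estimating it is then
$$L=s\log(ed/s).$$
In many applications the number $n_l$ of labeled observations is far below $L$, while the number $n_u$ of unlabeled ones is not. This article determines how many of the $L$ observations need a label.

### 1.1 Working with Few Labels

Lu and Qiao [4] proposed a semi-supervised sparse LDA, which adds a low-density separation loss on the unlabeled data to a penalized least squares fit. For two equally likely Gaussian classes, they related the population version of their criterion to the Bayes direction. In their simulations the unlabeled data helped only when the signal was strong enough, and they attributed this to the appearance of a valley in the projected density. Their work raises a general question: how strong must Fisher's signal be before unlabeled data can replace labels, and how many labels are still needed?

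If the components can be identified from the mixture, labels serve only to name them [5]. For spherical Gaussian classes, Lelarge and Miolane [6] found the asymptotic Bayes risk and Ţifrea et al. [7] found minimax rates. Azar and Nadler [8] exhibited a computational benefit of combining the two samples under sparsity. Davis, Díaz and Wang [9] studied the clustering of two Gaussians with a common unknown covariance. Nonparametric guarantees, such as [10, 11], typically assume that clusters are visible in the density of $X$.

### 1.2 Working with Non-Gaussian Classes

Fisher's criterion does not require normality. Log-concave distributions form a standard nonparametric model for a single cluster, and they allow classes that are skewed, bounded, or of different shapes. Kannan, Salmasian and Vempala [12] cluster such mixtures when the means are far apart relative to the largest standard deviation. Cao and Vempala [13] recover a halfspace without labels from an affine image of a symmetric log-concave product measure with a slab removed. In general, however, the mixture does not determine its components, and it may itself be log-concave; see Boedihardjo and Xie [14]. Labels must then choose among many explanations of the same unlabeled data.

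We determine the cost of this choice. Consider two equally likely log-concave classes with an $s$-sparse Fisher direction and $\rho^2\ge r$, where $r\in(0,1)$ is fixed. As $d\to\infty$, the minimax error has the following limits, where $R_1\ge R_2\ge R_3$ depend on $r$ alone.

| Sample sizes | Limiting error | Better than guessing |
|---|---|---|
| $n_l+n_u\ll L$ | $1/2$ | never |
| $n_u\gg L$ and $1\ll n_l\ll\log d$ | $R_1(r)$ | if and only if $r>3/4$ |
| $n_u\gg L$ and $\log d\ll n_l\ll L$ | $R_2(r)$ | if and only if $r>2/\pi$ |
| $n_l\gg L$ | $R_3(r)$ | always |

For instance, if $s=d$ and $n_u\gg d$, then $\log^2d$ labels are asymptotically as good as $d/\log d$ labels in the minimax sense. To our knowledge, neither the staircase nor its thresholds have appeared before.

Section 2 introduces the model and the three error levels. Section 3 describes a procedure that attains the first two levels. The main results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the proofs are in the Appendix.

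## 2 Semi-supervised LDA with Log-Concave Classes

A distribution is *log-concave* if it has a log-concave density on the affine hull of its support. Singular covariance matrices and point masses are allowed. We call $(X,Y)$ *admissible* if $\mathrm P(Y=1)=1/2$ and the law of $X$ given $Y=y$ is log-concave for $y=\pm1$.

### 2.1 Sparse LDA

Write the least squares projection of $Y$ on the affine functions of $X$ as $\rho S$, with $\mathbb ES=0$, $\mathbb ES^2=1$ and $\rho>0$. Equivalently,
$$\mathbb E[YA(X)]=\rho\,\mathbb E[SA(X)]\quad\text{for every affine function }A. \tag{1}$$
We call $S$ the *Fisher score*, and $\rho^2$ is the correlation ratio. Let $\mu$ be half the difference of the class means and $\Sigma$ the average of the two class covariance matrices. If $\Sigma$ is invertible, the coefficient vector of $S$ is proportional to $\Sigma^{-1}\mu$, and $\rho^2=\Delta^2/(1+\Delta^2)$ with $\Delta^2=\mu'\Sigma^{-1}\mu$.

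An affine function $\omega'x+b$ is *$s$-sparse* if $\omega$ has at most $s$ nonzero entries. Let $\mathcal P(d,s,r)$ be the set of admissible distributions on $\mathbb R^d\times\{\pm1\}$ that have $\rho^2\ge r$ and an $s$-sparse Fisher score.

A classifier is a function $f:\mathbb R^d\to[-1,1]$, which predicts $+1$ with probability $(1+f)/2$. Its error is $\mathrm{err}_P(f)=\{1-\mathbb E_P[Yf(X)]\}/2$. From $n_l$ labeled and $n_u$ unlabeled independent observations, the best achievable worst-case error is
$$R^*=\inf_{\hat f}\ \sup_{P\in\mathcal P(d,s,r)}\mathbb E\,\mathrm{err}_P(\hat f).$$

### 2.2 Three Error Levels

Let $\mathrm{err}(Y\mid T)=\{1-\mathbb E|\mathbb E(Y\mid T)|\}/2$ be the Bayes error for predicting $Y$ from $T$. The lowest level is the worst error of a statistician who knows the Fisher score:
$$R_3(r)=\sup\{\mathrm{err}(Y\mid T):\ T\in\mathbb R,\ (T,Y)\text{ admissible with }\rho^2\ge r\}.$$

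At the middle level, a Gaussian component of the score stays hidden. We define
$$R_2(r)=\sup\ \mathrm{err}(Y\mid T),$$
where the supremum is over admissible $((T,G),Y)$ with $\rho^2\ge r$ such that $G\sim N(0,1)$ is independent of the real variable $T$. The independence is unconditional, and $T$ may be constant.

At the highest level, infinitely many scores compete. An *$r$-family* is a random sequence $(S_1,S_2,\dots)$ with labels $Y_1,Y_2,\dots$ such that, for all $i\le m$, the pair $((S_1,\dots,S_m),Y_i)$ is admissible with Fisher score $S_i$ and correlation ratio at least $r$. Put $\eta_i=\mathbb E(Y_i\mid S_1,S_2,\dots)$. A *common part* of the family is any weak $L^2$ limit $\bar\eta$ of a subsequence of $(\eta_i)$. One always exists, and $|\bar\eta|\le1$. Taking the supremum over all $r$-families and common parts, we set
$$R_1(r)=\sup\ (1-\mathbb E|\bar\eta|)/2 .$$

Adjoining an independent $G$ shows that $R_2\ge R_3$. To see that $R_1\ge R_2$, start from $((T,G),Y)$ and take copies $(G_i,Y_i)$ that are conditionally independent given $T$. Their Fisher scores form an $r$-family. The variables $Y_i-\mathbb E(Y\mid T)$ are bounded and orthogonal, so they tend weakly to zero. Hence $\bar\eta$ is a conditional expectation of $\mathbb E(Y\mid T)$, and $\mathbb E|\bar\eta|\le\mathbb E|\mathbb E(Y\mid T)|$.

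## 3 Proposed Method

The unlabeled data are used to prepare a list of classifiers, and the labels are used to choose from it. This covering principle goes back to Benedek and Itai [15] and Balcan and Blum [16]. The difficulty lies in showing that a short list suffices.

### 3.1 Algorithm

Let $h_1,h_2,\dots$ run through the polynomials in finitely many variables with rational coefficients, each clipped to $[-1,1]$. We list them so that $h_j$ involves only the first $j$ variables. Let $\mathcal A_k$ be the class of intersections of at most $k$ sets $\{A\le0\}$ with $A$ affine and $s$-sparse. Let $\hat P$ be the empirical law of the unlabeled data. The algorithm takes $s$, $r$, a target error $\alpha$ and an integer $k$, called the resolution.

**Step 1.** Collect the models that agree with the unlabeled data,
$$\mathcal Q=\Big\{Q\in\mathcal P(d,s,r):\ \sup_{D\in\mathcal A_k}|Q(X\in D)-\hat P(D)|\le1/k\Big\}.$$

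**Step 2.** Start with $m=0$. Given scores $S_1,\dots,S_m$, let $\mathcal F_m$ consist of $f=0$ and all $h_j(S_{l_1},\dots,S_{l_j})$ with $j\le k$ and $l_1,\dots,l_j\le m$. If some $Q\in\mathcal Q$ has $\mathrm{err}_Q(f)>\alpha$ for every $f\in\mathcal F_m$, call it $Q_{m+1}$, add its $s$-sparse Fisher score as $S_{m+1}$, and repeat. Otherwise stop.

**Step 3.** Return the $f$ in the final list that maximizes $\sum_iy_if(x_i)$ over the labeled data.

The choices in Step 2 are selections from Borel sets. They can be made universally measurable by the Jankov–von Neumann theorem.

### 3.2 Tuning Parameter Selection

We take $\alpha$ slightly above $R_1(r)$ or $R_2(r)$, according to the number of labels. The resolution is supplied by the two propositions below, and it does not depend on $d$ or $s$.

To state them, call $Q_1,\dots,Q_m\in\mathcal P(d,s,r)$, with $s$-sparse Fisher scores $S_1,\dots,S_m$, a *chain at resolution $k$* if
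$$|Q_i(X\in D)-Q_l(X\in D)|\le2/k\quad\text{for all } i,l \text{ and } D\in\mathcal A_k, \tag{2}$$
$$\mathrm{err}_{Q_i}\big(h_j(S_{l_1},\dots,S_{l_j})\big)>\alpha\quad\text{whenever }j\le k\text{ and }l_1,\dots,l_j<i. \tag{3}$$
Step 2 produces a chain, and every subsequence of a chain is a chain.

## 4 Theoretical Property

We first bound the length of a chain. Throughout, $r\in(0,1)$ is fixed.

**Proposition 1.** *If $\alpha>R_1(r)$, there is $k=k(r,\alpha)$ such that, for all $d$ and $s$, every chain at resolution $k$ has length less than $k$.*

**Proposition 2.** *If $\alpha>R_2(r)$, there are $k$ and $C$, depending only on $r$ and $\alpha$, such that, for all $d$ and $s$, every chain at resolution $k$ has length less than $(2d)^C$.*

The idea behind Proposition 2 is that a longer chain contains many scores whose differences are nearly Gaussian. This is related to Klartag's central limit theorem for convex sets [17]. That theorem concerns most directions, whereas here the directions are chosen by an adversary. We use the Kannan–Lovász–Simonovits (KLS) inequality, proved in a recent preprint of Bizeul, Klartag and Lehec [18] through a criterion of Song and Zhang; see also [19]. Only Proposition 2, and through it the $\log d$ upper bounds, depend on that inequality.

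Theorem 1 turns the two propositions into risk bounds and shows that they cannot be improved.

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(r,\varepsilon)$ such that the following hold for all $1\le s\le d$, with $L=s\log(ed/s)$.*

*(a) If $n_u\ge CL$ and $n_l\ge C$, then $R^*\le R_1(r)+\varepsilon$. If $n_l\le\log_2d-C$, then $R^*\ge R_1(r)-\varepsilon$.*

*(b) If $n_u\ge CL$ and $n_l\ge C\log(2d)$, then $R^*\le R_2(r)+\varepsilon$. If $n_l\le L/C-C$, then $R^*\ge R_2(r)-\varepsilon$.*

*(c) If $n_l\ge CL$, then $R^*\le R_3(r)+\varepsilon$. For all sample sizes, $R^*\ge R_3(r)$.*

*(d) If $n_l+n_u\le L/C-C$, then $R^*\ge1/2-\varepsilon$.*

*The lower bounds in (a)–(c) hold even if the procedure knows the law of $X$ and chooses adaptively which observations to label.*

Part (d) shows that the unlabeled sample size in (a) and (b) has the right order whenever $n_l\ll L$ and the level is below $1/2$. The next theorem tells when a level is below $1/2$.

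**Theorem 2.** *Let $r_1=3/4$, $r_2=2/\pi$ and $r_3=0$, and let $j\in\{1,2,3\}$.*

*(a) If $r\le r_j$, then $R_j(r)=1/2$. If $r>r_j$, then*
$$R_j(r)\le\frac12\cdot\frac{1-r}{1-r_j}<\frac12 .$$

*(b) There are absolute constants $c,C>0$ such that, for $r>2/\pi$,*
$$c\,(r-2/\pi)^{1/4}\le\tfrac12-R_2(r)\le C\,(r-2/\pi)^{1/4}.$$

*(c) As $r\to1$, $\log\{1/R_j(r)\}$ is of exact order $(1-r)^{-1/2}$.*

On the Mahalanobis scale, the thresholds $2/\pi$ and $3/4$ are $\Delta^2=2/(\pi-2)$ and $\Delta^2=3$. By (a) and (b), the three levels are all distinct when $r$ is slightly above $2/\pi$. The following is immediate from the two theorems.

**Corollary.** *Fix $r$ and $\alpha<1/2$, and let $n^*$ be the least $n_l$ for which $R^*\le\alpha$ for some $n_u$. As $d\to\infty$, uniformly in $s$,*
$$n^*=O(1)\ \text{ if }\alpha>R_1,\qquad n^*\asymp\log d\ \text{ if }R_2<\alpha<R_1,\qquad n^*\asymp L\ \text{ if }R_3<\alpha<R_2 .$$
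*In particular, for $\alpha$ close enough to $1/2$, these three cases are $r>3/4$, $\ 2/\pi<r\le3/4$ and $r\le2/\pi$, respectively.*

## 5 Examples

The first three examples are used in the proof of Theorem 2. All uniform variables below are uniform on $[-\sqrt3,\sqrt3]$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Example 1 (halved Gaussian).** Let $T$ be constant and $Y=\mathrm{sign}(G)$. Both classes are log-concave and $\rho^2=(\mathbb E|G|)^2=2/\pi$. Hence $R_2(r)=1/2$ for $r\le2/\pi$. In $\mathbb R^d$ this is the classical problem of learning a halfspace under a spherically symmetric law [20].

**Example 2 (halved cube).** Let $S_1,S_2,\dots$ be independent and uniform, with $Y_i=\mathrm{sign}(S_i)$. The correlation ratio is $(\mathbb E|S_i|)^2=3/4$. The $\eta_i$ are orthonormal, so $\bar\eta=0$. Hence $R_1(r)=1/2$ for $r\le3/4$.

**Example 3 (tilted boundary).** Let $T$ be uniform and independent of $G$, and let $Y=\mathrm{sign}(G+tT)$ with $t>0$ small. Both classes are log-concave. Since $\mathbb ET^4=9/5$, a Taylor expansion gives
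$$\rho^2=\big(\mathbb E[T\{2\Phi(tT)-1\}]\big)^2+\big(2\,\mathbb E\varphi(tT)\big)^2=\frac2\pi\Big\{1+\frac{t^4}{10}+O(t^6)\Big\}.$$
Moreover $\mathbb E|2\Phi(tT)-1|\le t$, so $\mathrm{err}(Y\mid T)\ge(1-t)/2$.

**Example 4 (no valley).** Let $X=Tu+(I-uu')Z$ and $Y=\mathrm{sign}(T)$. Here $T$ is uniform, $Z\sim N(0,I_d)$ is independent of $T$, and $u$ is an unknown $s$-sparse unit vector. The law of $X$ is log-concave, so no projection has a valley. The proof of Theorem 1(d) applies to this family, so labeled data alone cannot beat guessing when $n_l\ll L$. Yet $\rho^2=3/4$ and $R_2(3/4)<0.345$. Thus $O(\log d)$ labeled and $O(L)$ unlabeled observations give error below $0.35$.

## 6 Conclusion

For two equally likely log-concave classes and enough unlabeled data, labels matter at only three scales in the minimax sense. Fisher's own criterion decides the scale at which learning begins. The thresholds are the correlation ratios of a halved Gaussian and a halved uniform distribution. Between them, unlabeled data reduce the number of labels from order $s\log(ed/s)$ to order $\log d$, whether or not the density has a valley.

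Several questions remain. Above their thresholds, the levels $R_j(r)$ are characterized and bounded but not computed in closed form. The constants in the upper bounds of Theorem 1 come from compactness and are not explicit. We have not treated the error inside the transition windows, or unequal class probabilities. Finally, our procedure is not computationally efficient. With $n_u$ of order $L$, there is evidence of a computational barrier even for Gaussian classes [8, 9].

## Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for inner products. The following known results are used.

**(F1)** Log-concavity is preserved by affine maps, products and weak limits [21].

**(F2)** If $Z$ is real and log-concave and $\mathrm P(|Z|\le b)\ge3/4$, then $\mathrm P(|Z|>tb)\le3^{-t/2}$ for $t\ge1$ (Borell's lemma [21]).

**(F3)** There is an absolute constant $K$ such that $\mathrm{Var}\,g(Z)\le K\|\mathrm{Cov}\,Z\|\,\mathbb E|\nabla g(Z)|^2$ for every log-concave vector $Z$ and every polynomial $g$ (the KLS inequality [18, Theorem 1.1]).

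**(F4)** For $d_1\times d_2$ matrices $M_i$ and independent standard normal $g_i$, we have $\mathbb E\|\sum g_iM_i\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\sum M_iM_i'\|,\|\sum M_i'M_i\|)$ [22, Theorem 4.1.1].

**(F5)** Over a class of sets of VC dimension $V$, the expected maximal deviation of the empirical law of $n$ observations from the true law is at most $C\sqrt{V/n}$ [23].

By Sauer's lemma, $\mathcal A_k$ cuts out at most $\{(ed/s)^s(em/(s+1))^{s+1}\}^k$ subsets of $m\ge s+1$ points. Its VC dimension is therefore at most $C_kL$.

### Proof of Proposition 1

**Lemma 1.** *Suppose that for every $k\ge50$ we are given a chain of length $k$ at resolution $k$, where $d$ and $s$ may depend on $k$. Then there is an $r$-family with the following properties. Along a subsequence of $k$, for all $i$ and $m$, the law of $(S_1,\dots,S_m,Y)$ under $Q_i$ converges weakly and in all moments to the law of $(S_1,\dots,S_m,Y_i)$. Every common part satisfies $\mathbb E|\bar\eta|\le1-2\alpha$.*

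*Proof.* The score $S_j$ is standardized under $Q_j$. By (2), $Q_i(|S_j|>5)\le1/25+4/k<1/8$. So each class of $Q_i$ gives this event probability less than $1/4$. By (F2), the $S_j$ have exponential tails under all the $Q_i$, with absolute constants. A diagonal argument gives a subsequence along which all the laws in the statement converge weakly and in all moments.

By (2), the joint distribution functions of $(S_1,\dots,S_m)$ under $Q_i$ and $Q_l$ differ by at most $2/k$. Hence the limiting law of $(S_1,S_2,\dots)$ does not depend on $i$. We attach the labels $Y_i$ conditionally independently given this sequence. Their classes are log-concave by (F1). The normalization of $S_i$, the identity (1) and the bound $\rho^2\ge r$ pass to the limit. So we have an $r$-family.

By (3), $\mathbb E[\eta_ih_j(S_1,\dots,S_j)]\le1-2\alpha$ for $i>j$. The same bound then holds for $\bar\eta$ and every $j$. Under any law on $\mathbb R^{\mathbb N}$, the $h_j$ are $L^1$-dense among measurable functions with values in $[-1,1]$. Approximating $\mathrm{sign}(\bar\eta)$ gives $\mathbb E|\bar\eta|\le1-2\alpha$. ∎

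If Proposition 1 failed, Lemma 1 would give $R_1(r)\ge\alpha$, a contradiction. ∎

### Proof of Proposition 2

We need a pigeonhole principle for joint cumulants, denoted by $\mathrm{cum}$. It combines three known devices. The first is the iteration of a Poincaré inequality along adapted polynomials, as in [24]; related cumulant bounds appear in [18]. The second is Gaussian contraction of a tensor, as in [25]. The third is the shift argument for the dual Sudakov inequality [26].

**Lemma 2.** *For $k\ge3$ and $V>0$ there is $C=C(k,V)$ with the following property. Let $Z\in\mathbb R^d$ be log-concave, and let $\mathcal B$ be the set of affine functions of $Z$ with variance at most $V$. For any $A_1,\dots,A_N\in\mathcal B$ there is a set $I$ of at least $N(2d)^{-C}$ indices such that*
$$|\mathrm{cum}(A_i-A_l,B_2,\dots,B_m)|\le1/k$$
*for all $i,l\in I$, $\ 3\le m\le k$ and $B_2,\dots,B_m\in\mathcal B$.*

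*Proof.* After passing to the affine hull of the support, we may assume that $Z$ has mean zero and identity covariance. By rescaling, it suffices to treat $V=1$ with an arbitrary tolerance $\delta>0$ in place of $1/k$. Then $A_i=v_i'Z+\text{const}$ with $|v_i|\le1$. Let $\Lambda(\theta)=\log\mathbb Ee^{\theta'Z}$, and let $\kappa_m=\nabla^m\Lambda(0)$ be the $m$th cumulant tensor.

We first show that, for $a,b\ge1$,
$$\kappa_{a+b},\text{ viewed as a }d^a\times d^b\text{ matrix, has operator norm at most }C_{a+b}, \tag{4}$$
where the constant does not depend on $d$. Define symmetric tensor-valued polynomials $\Pi_a$ by
$$e^{\theta'x-\Lambda(\theta)}=\sum_{a\ge0}\langle\Pi_a(x),\theta^{\otimes a}\rangle .$$
Then $\Pi_0=1$, and $\mathbb E\Pi_a(Z)=0$ for $a\ge1$. For a symmetric tensor $H$ with slices $H_1,\dots,H_d$, differentiation in $x_i$ gives $\partial_i\langle H,\Pi_a\rangle=\langle H_i,\Pi_{a-1}\rangle$. By (F3) and induction, $\mathbb E\langle H,\Pi_a(Z)\rangle^2\le K^a|H|^2$. Hence the $d^a\times d^b$ matrix $\Gamma_{ab}=\mathbb E[\Pi_a(Z)\otimes\Pi_b(Z)]$ has norm at most $K^{(a+b)/2}$.

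Multiplying two generating functions, and taking expectations and logarithms, gives
$$\Lambda(\theta+\zeta)-\Lambda(\theta)-\Lambda(\zeta)=\log\Big(1+\sum_{a,b\ge1}\langle\Gamma_{ab},\theta^{\otimes a}\otimes\zeta^{\otimes b}\rangle\Big).$$
Compare the terms of degree $a$ in $\theta$ and $b$ in $\zeta$. This expresses $\kappa_{a+b}/(a!\,b!)$ as a finite linear combination of Kronecker products $\Gamma_{a_1b_1}\otimes\dots\otimes\Gamma_{a_lb_l}$, symmetrized in the row indices and in the column indices. The coefficients do not depend on $d$, and symmetrization is an orthogonal projection. This proves (4).

For $u\in\mathbb R^d$, let $M_m(u)$ be $\kappa_m(u,\cdot,\dots,\cdot)$ viewed as a $d\times d^{m-2}$ matrix. Define the seminorm $\|u\|_*=\max_{3\le m\le k}\|M_m(u)\|$. Apply (F4) to the values of $M_m$ at the coordinate vectors. The two sums in (F4) are Gram matrices of the matrices in (4) with $a=1$ and $a=2$. So for $g\sim N(0,I_d)$,
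$$\mathbb E\|g\|_*\le C_k'\sqrt{\log(2d)} .$$

Put $t=4C_k'\sqrt{\log(2d)}/\delta$ and $D=\{x:\|x\|_*\le t\delta/2\}$. By Markov's inequality, $\mathrm P(g\in D)\ge1/2$. Since $D$ is symmetric,
$$\mathrm P(g\in D+tv_i)=e^{-t^2|v_i|^2/2}\,\mathbb E[\cosh(tv_i'g)\mathbf 1_D(g)]\ge\tfrac12e^{-t^2/2}\ge(2d)^{-C}.$$
Some point therefore lies in $D+tv_i$ for at least $N(2d)^{-C}$ indices $i$. Any two such indices satisfy $\|v_i-v_l\|_*\le\delta$, which bounds the required cumulants. ∎

Now suppose that Proposition 2 fails. We derive $R_2(r)\ge\alpha$ in four steps.

*Step 1: a family with Gaussian differences.* For each $k\ge50$ and every $C$, there is a chain at resolution $k$, in some dimension $d$, of length at least $(2d)^C$. As in Lemma 1, the variances of its scores in both classes of $Q_1$ are bounded by an absolute constant. Apply Lemma 2 to one class of $Q_1$, and then to the other class and the surviving scores. If $C$ is large, at least $k-1$ indices other than $1$ survive. Keep index $1$ and $k-1$ of these, in their original order, and apply Lemma 1. The resulting $r$-family satisfies
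$$\mathrm{cum}(S_i-S_l,S_{j_2},\dots,S_{j_m}\mid Y_1=y)=0 \tag{5}$$
for all $i,l\ge2$, $\ m\ge3$, $\ y=\pm1$ and all $j_2,\dots,j_m$.

*Step 2: splitting the scores.* Let $\mathcal L$ be the closed linear span of $1,S_1,S_2,\dots$ in $L^2$. By (F1), any finite vector of elements of $\mathcal L$ is log-concave given $Y_l=y$, for every $l$. By (F2), all $L^p$ norms with $2\le p<\infty$ are equivalent on $\mathcal L$. Conditional cumulants are thus continuous multilinear forms on $\mathcal L$.

From now on $i\ge2$ runs along a subsequence, which we thin as needed. We may assume that $\eta_i\to\bar\eta$ and $S_i\to T\in\mathcal L$ weakly. Put $U_i=S_i-T$. Letting $l\to\infty$ along the subsequence in (5), we get
$$\mathrm{cum}(U_i,V_2,\dots,V_m\mid Y_1=y)=0\quad\text{for }m\ge3\text{ and }V_2,\dots,V_m\in\mathcal L .$$
Since $U_i\to0$ weakly, its conditional mean and its conditional covariance with $T$ tend to zero. We may assume that $\mathrm{Var}(U_i\mid Y_1=y)\to\sigma_y^2$.

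Thus, given $Y_1=y$, all joint cumulants of $(T,U_i)$ converge to those of $(T,\sigma_yG)$, where $G$ is an independent standard normal variable. The limit has exponential tails, so it is determined by its moments. Hence
$$(T,U_i)\ \text{converges in law to}\ (T,\sigma_yG),\quad\text{given }Y_1=y. \tag{6}$$

*Step 3: the two variances agree.* We have $\mathbb EU_i^2\le4$. By weak convergence, we may thin the subsequence to $i_1<i_2<\cdots$ with $\sum_{a\ne b}|\mathbb EU_{i_a}U_{i_b}|\le1$. The second moment matrix of $(U_{i_1},\dots,U_{i_m})$ then has norm at most $5$, and at most $10$ given $Y_l=y$.

Let $W_m=m^{-1}\sum_{a\le m}U_{i_a}^2$. By (F3), $\mathrm{Var}(W_m\mid Y_l=y)=O(1/m)$ for every $l$. Taking $l=1$ shows that $W_m\to\sigma_{Y_1}^2$ in $L^2$. Taking any other $l$ then shows that $\sigma^2_{Y_1}$ is constant on each class of $Y_l$.

If $\sigma_{+1}^2\ne\sigma_{-1}^2$, it follows that $Y_l=\pm Y_1$ for every $l$. By (1), $S_l=\pm S_1$. The weakly convergent subsequence of scores is then eventually constant, so $U_i=0$ eventually and both variances vanish. This is a contradiction. Hence the two variances have a common value $\sigma^2$.

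*Step 4: the two-dimensional limit.* Let $(T,U,Y)$ be a subsequential limit in law of $(T,U_i,Y_i)$. It is admissible by (F1). By (6) and Step 3, $U\sim N(0,\sigma^2)$ is independent of $T$. Moments converge, so $T+U$ is standardized and $\mathbb E[Y(T+U)]\ge\sqrt r$. For continuous $g$ with $|g|\le1$,
$$\mathbb E[Yg(T)]=\lim_i\mathbb E[\eta_ig(T)]=\mathbb E[\bar\eta g(T)]\le1-2\alpha .$$
Therefore $\mathrm{err}(Y\mid T)\ge\alpha$. Put $G=U/\sigma$ if $\sigma>0$, and take $G$ independent of $(T,Y)$ otherwise. This gives $R_2(r)\ge\alpha$, a contradiction. ∎

### Proof of Theorem 1

It suffices to prove each bound with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

*Upper bounds in (a) and (b).* Run the algorithm with $\alpha=R_j(r)+\varepsilon$ and with $k$ from Proposition $j$, for $j=1,2$. Step 2 stops with a list $\mathcal F$. Its size satisfies $\log|\mathcal F|\le C$ if $j=1$, and $\log|\mathcal F|\le C\log(2d)$ if $j=2$.

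By (F5), the true $P$ lies in $\mathcal Q$ with probability at least $1-\varepsilon$ when $n_u\ge CL$. In that case the stopping rule guarantees some $f\in\mathcal F$ with $\mathrm{err}_P(f)\le\alpha$. The list is independent of the labeled data, so Hoeffding's maximal inequality gives
$$\mathbb E\,\mathrm{err}_P(\hat f)\le\alpha+\varepsilon+\mathbb E\sqrt{2\log(2|\mathcal F|)/n_l}.$$
Both upper bounds follow.

*Part (c).* For the lower bound, take $X=(T,0,\dots,0)$ with $(T,Y)$ as in the definition of $R_3$.

For the upper bound, let $\alpha=R_3(r)+\varepsilon$. There is $k$ such that every admissible pair with $\rho^2\ge r$ and Fisher score $S$ has $\mathrm{err}(h_j(S,\dots,S))\le\alpha$ for some $j\le k$. Otherwise, by (F1) and (F2), a weak limit of counterexamples $(S,Y)$ would be admissible with $\rho^2\ge r$ and $\mathrm{err}(Y\mid S)\ge\alpha$.

Minimize the empirical error, to within $\varepsilon$, over all $f=h_j(A,\dots,A)$ with $j\le k$ and $A$ affine and $s$-sparse. We have $f=-1+\int_{-1}^1\mathbf 1\{f>t\}\,dt$. Each set $\{f>t\}$ is the preimage under $A$ of a union of a bounded number of intervals. By (F5), the expected maximal deviation of the empirical errors from the true errors is at most $C_k\sqrt{L/n_l}$. This proves (c).

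*A counting bound.* Draw the model at random from a subset of $\mathcal P(d,s,r)$ whose members share the same law of $X$. Suppose that, for some $a\ge0$, each fixed classifier has $\mathbb E[Yf(X)]>a$ with prior probability at most $p$. The covariates and the internal randomness of a procedure are independent of the model. Given them, the procedure has at most $2^{n_l}$ possible outputs, even if it requests labels adaptively. Hence
$$R^*\ge(1-a-2^{n_l}p)/2. \tag{7}$$

*Lower bound in (a).* Take an $r$-family with $(1-\mathbb E|\bar\eta|)/2\ge R_1(r)-\varepsilon$, and put $\xi_i=\eta_i-\bar\eta$. As in Step 3 above, there are indices $i_1,\dots,i_d$ for which the Gram matrix of the $\xi_{i_j}$ has norm at most $5$. Let $X=(S_{i_1},\dots,S_{i_d})$ and $Y=Y_{i_j}$, with $j$ uniform on $\{1,\dots,d\}$. These models lie in $\mathcal P(d,1,r)$.

Every classifier satisfies $\sum_j\langle f(X),\xi_{i_j}\rangle^2\le5$. So (7) applies with $a=\mathbb E|\bar\eta|+\varepsilon$ and $p=5/(\varepsilon^2d)$. If $n_l\le\log_2d-C$, then $2^{n_l}p\le\varepsilon$, as required.

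The remaining lower bounds use a sparse prior.

**Lemma 3.** *For $1\le t\le m$ there is a prior on $t$-sparse unit vectors $u\in\mathbb R^m$ with the following property. Let $\xi_u$ be elements of a Hilbert space with $\langle\xi_u,\xi_v\rangle\le B|u'v|$. Then every $f$ of norm at most one satisfies*
$$\mathrm P(\langle f,\xi_u\rangle>\varepsilon)\le C\exp\{-c\,t\log(em/t)\},$$
*where $c,C>0$ depend only on $B$ and $\varepsilon$.*

*Proof.* Form $t$ disjoint blocks of $q=\lfloor m/t\rfloor$ coordinates. In each block, place $\pm t^{-1/2}$ at a random position with a random sign. For independent draws $u$ and $v$, the variable $t\,u'v$ is a sum of $t$ independent terms. Each term takes the values $1$ and $-1$ with probability $1/(2q)$ each, and is zero otherwise.

If $q\ge e^{2/\delta}$, Chernoff's bound with parameter $\log q$ gives $\mathrm P(|u'v|>\delta)\le2q^{-t\delta/2}$. For smaller $q$, Hoeffding's inequality gives the bound $2e^{-t\delta^2/2}$. In both cases the probability is at most $2\exp\{-c_\delta\,t\log(em/t)\}$.

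Let $E=\{u:\langle f,\xi_u\rangle>\varepsilon\}$ and $p=\mathrm P(E)$. By the Cauchy–Schwarz inequality,
$$\varepsilon^2p^2\le\mathbb E[\langle\xi_u,\xi_v\rangle\mathbf 1_E(u)\mathbf 1_E(v)]\le B\delta p^2+B\,\mathrm P(|u'v|>\delta).$$
Taking $\delta=\varepsilon^2/(2B)$ completes the proof. ∎

*Lower bound in (b).* For $s=1$ the bound follows from (a), because $R_1\ge R_2$. For $s\ge2$, take $((T,G),Y)$ as in the definition of $R_2$, with $\mathrm{err}(Y\mid T)\ge R_2(r)-\varepsilon$. Write $\eta(T,G)=\mathbb E(Y\mid T,G)$.

Let $X=(T,Z)$, where $Z\sim N(0,I_{d-1})$ is independent of $T$. For an $(s-1)$-sparse unit vector $u$, give the label the conditional mean $\eta(T,u'Z)$. The component of $Z$ orthogonal to $u$ is independent of $(T,u'Z,Y)$. So this model lies in $\mathcal P(d,s,r)$.

Put $\xi_u=\eta(T,u'Z)-\mathbb E(Y\mid T)$. Expanding in Hermite polynomials of $u'Z$ gives $\langle\xi_u,\xi_v\rangle=\sum_{j\ge1}c_j(u'v)^j$, with $c_j\ge0$ and $\sum c_j\le1$. Thus Lemma 3 applies with $B=1$, $t=s-1$ and $m=d-1$. Now use (7) with $a=\mathbb E|\mathbb E(Y\mid T)|+\varepsilon$ and $p=Ce^{-cL}$.

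*Part (d).* Take an admissible real pair $(T,Y)$ with $\rho^2\ge r$ whose class densities satisfy $B=\int(p_+^2+p_-^2)/(2\varphi)<\infty$. The classes $N(\pm\Delta,1)$ with $\Delta^2=r/(1-r)$ will do. Let $X=Tu+(I-uu')Z$, where $Z\sim N(0,I_d)$ is independent of $(T,Y)$ and $u$ is drawn from the $s$-sparse prior of Lemma 3. Reveal all $n=n_l+n_u$ labels.

In $L^2(N(0,I_d))$ we have $\mathbb E[Yf(X)]=\langle f,\xi_u\rangle$, where $\xi_u(x)=\{(p_+-p_-)/(2\varphi)\}(u'x)$. This function has mean zero and squared norm at most $B$. Its Hermite expansion gives $\langle\xi_u,\xi_v\rangle\le B|u'v|$.

If the data were pure noise, with $X\sim N(0,I_d)$ independent of $Y$, then $\hat f$ would be independent of $u$. By Lemma 3, the event $\langle\hat f,\xi_u\rangle>\varepsilon$ would then have probability at most $Ce^{-cL}$. The likelihood ratio of the actual data against pure noise has second moment $B^n$. By the Cauchy–Schwarz inequality, the actual probability of the event is at most $(CB^ne^{-cL})^{1/2}$. This is at most $\varepsilon$ when $n\le L/C'-C'$ with $C'$ large. ∎

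### Proof of Theorem 2

The threshold $3/4$ comes from the following inequality, in which a centered uniform variable gives equality. The ratio it bounds is the basis of the folding test of Siffer et al. [27].

**Lemma 4.** *Every real log-concave $Z$ satisfies $\mathrm{Var}|Z|\ge\frac14\mathrm{Var}\,Z$. Equivalently, $(\mathbb E|Z|)^2\le(\mathbb EZ)^2+\frac34\mathrm{Var}\,Z$.*

*Proof.* We may assume that $Z$ has a density. Let $w=\min_{c_1,c_2}\mathbb E\min_i(Z-c_i)^2$. Choosing the centers $\pm\mathbb E|Z|$ shows that $\mathrm{Var}|Z|\ge w$. So it suffices to prove $w\ge\frac14\mathrm{Var}\,Z$.

Optimal centers exist and are distinct, and they are the conditional means on the two sides of their midpoint [28]. After an affine change they are $\pm1$. Let $p=\mathrm P(Z>0)\in(0,1)$. Let $V_+$ and $V_-$ have the laws of $|Z|$ given $Z>0$ and given $Z<0$. Both have mean one. If $\sigma_\pm$ are their standard deviations, then
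$$w=p\sigma_+^2+(1-p)\sigma_-^2\ge p(1-p)(\sigma_++\sigma_-)^2,\qquad\mathrm{Var}\,Z=w+4p(1-p).$$
It remains to show that $\sigma_++\sigma_-\ge2/\sqrt3$.

We use a comparison. Let $V>0$ have a density $g$ with $e^{-\theta t}g(t)$ nonincreasing. Let $V_0$ have the same mean, and a density $g_0\propto e^{\theta t}$ on an interval $(0,b)$. Then $g-g_0$ is nonnegative on some $(0,t_0)$, nonpositive on $(t_0,b)$, and nonnegative beyond $b$. Hence $\int(t-t_0)(t-b)(g-g_0)\,dt\ge0$, which says that $\mathrm{Var}\,V\ge\mathrm{Var}\,V_0$.

Let $\lambda$ be a supergradient of the log-density of $Z$ at zero. By reflection, assume $\lambda\ge0$. The hypothesis on $g$ holds for $V_+$ with $\theta=\lambda$, and for $V_-$ with every $\theta\ge-\lambda$. If $\lambda>0$, then $V_-$ is stochastically smaller than an exponential variable of rate $\lambda$. Since $\mathbb EV_-=1$, we have $\lambda\le1$.

Let $W$ have density proportional to $e^{yt}$ on $[-1,1]$. Its mean is $\ell=\coth y-1/y$, and its variance is $\tau^2=1-\ell^2-2\ell/y$. Choose $y\in[0,1]$ with $y(1+\ell)=\lambda$. Compare $V_+$ with $(1+W)/(1+\ell)$, for which $\theta=\lambda$. Compare $V_-$ with $(1-W)/(1-\ell)$, for which $\theta=-y(1-\ell)\ge-\lambda$. This gives
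$$\sigma_++\sigma_-\ge\frac{\tau}{1+\ell}+\frac\tau{1-\ell}=\frac{2\tau}{1-\ell^2}.$$

At $y=0$ the right side equals $2/\sqrt3$. For $0<y\le1$, Lambert's continued fraction gives $\ell=y/(3+z)$ with $z=y^2/(5+y^2/(7+\cdots))\ge7y^2/36$. In particular $\ell\le1/3$, and
$$3\tau^2-(1-\ell^2)^2=\frac{2z(3+z)-y^2(1+\ell^2)}{(3+z)^2}\ge\frac{(7/6-10/9)\,y^2}{(3+z)^2}>0 .$$
Hence $2\tau/(1-\ell^2)\ge2/\sqrt3$. ∎

*Part (a).* Examples 1 and 2 cover the case $r\le r_j$. For $j=3$, put $\eta=\mathbb E(Y\mid T)$. Then $r\le\mathbb E\eta^2\le\mathbb E|\eta|$, which is the claim.

For $j=1$, take an $r$-family and put $b_i=\mathbb E[Y_iS_1]$. Given $Y_i=\pm1$, the variable $S_1$ is log-concave with mean $\pm b_i$. Its two conditional variances average to $1-b_i^2$. By Jensen's inequality and Lemma 4,
$$r\le(\mathbb E[Y_1S_1])^2\le(\mathbb E|S_1|)^2\le b_i^2+\tfrac34(1-b_i^2). \tag{8}$$
So $b_i^2\ge4r-3$ for all $i$. Passing to the weak limit gives
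$$4r-3\le(\mathbb E[\bar\eta S_1])^2\le\mathbb E\bar\eta^2\le\mathbb E|\bar\eta| .$$
Thus $R_1(r)\le2(1-r)$.

For $j=2$, take $((T,G),Y)$ as in the definition of $R_2$. Put $\eta=\mathbb E(Y\mid T)$ and $m_q=\mathbb E|\eta|^q$. Define $J$ on $[-1,1]$ by $J(2\Phi(t)-1)=2\varphi(t)$ and $J(\pm1)=0$. For every $t$,
$$\mathbb E[Y(t\pm G)\mid T]\le\mathbb E|t+G|=t\{2\Phi(t)-1\}+2\varphi(t).$$
Choosing $t$ with $2\Phi(t)-1=\eta$ gives $|\mathbb E(YG\mid T)|\le J(\eta)$. This also holds when $\eta=\pm1$. Since $T$ and $G$ are uncorrelated,
$$r\le m_2+\{\mathbb EJ(\eta)\}^2. \tag{9}$$

Comparing the Gaussian measure of a square with that of its circumscribed disc gives $\{2\Phi(t)-1\}^2\le1-e^{-t^2}$. That is, $J(x)^2\le\frac2\pi(1-x^2)$. By (9), $r\le\frac2\pi+(1-\frac2\pi)m_2$. The claim follows because $m_1\ge m_2$.

*Part (b).* For $r$ near $2/\pi$, the upper bound follows from Example 3 with $t=3(r-2/\pi)^{1/4}$. Enlarging $C$ covers the remaining $r$.

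For the lower bound, let $J_0=J(0)=\sqrt{2/\pi}$. We have $J'(0)=0$ and $J''=-1/J$ on $(-1,1)$. From $J\le J_0$ we get $J(x)\le J_0-x^2/(2J_0)$. Substituting this bound into $J''=-1/J$ gives
$$J(x)\le J_0-\frac{x^2}{2J_0}-\frac{x^4}{24J_0^3}.$$
Put $D=m_2/(2J_0)+m_4/(24J_0^3)$. Then $D\le m_2$ and $0\le\mathbb EJ(\eta)\le J_0-D$. By (9),
$$0<r-\frac2\pi\le D^2-\frac{m_4}{12J_0^2}\le m_2^2-\frac{m_4}8 .$$
Hence $m_4<8m_2^2$. Hölder's inequality gives $m_2^3\le m_1^2m_4$, so $m_2\le8m_1^2$. Therefore $r-2/\pi\le64m_1^4$, which proves the lower bound.

*Part (c).* Take an $r$-family with $r$ close to one, and a common part $\bar\eta$. By (8), $S_1$ has variance at most $8(1-r)$ in each class of $Y_i$, and $|b_i|\ge1/2$. Along the subsequence that defines $\bar\eta$, the numbers $b_i$ converge to some $b\ne0$. By (F2), the classifier $\mathrm{sign}(bS_1)$ eventually has error at most $\exp\{-c(1-r)^{-1/2}\}$ for $Y_i$, with an absolute constant $c>0$. Passing to the weak limit gives the same bound for $(1-\mathbb E|\bar\eta|)/2$, and hence for $R_1(r)$.

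Conversely, take Laplace classes with variance one and means $\pm\Delta$, where $\Delta^2=r/(1-r)$. They show that $R_3(r)\ge\frac12e^{-\sqrt2\Delta}$. Since $R_3\le R_2\le R_1$, the proof is complete. ∎
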